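# Fooling Functions of Halfspaces by Signed Couplings and Truncated Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms that test their own distributional assumptions typically do so by checking low-order statistics. Their running time depends on the order needed to pin down the behavior of a concept. In this paper we determine this order for arbitrary functions of $m$ halfspaces. We show that, under every product distribution, $k$-wise independence fools all such functions with error $O(m/\sqrt{k})$, and that this rate is optimal. The proof post-processes a $k$-wise independent distribution with a spectrally truncated noise operator, which turns it exactly into the product distribution. The resulting coupling is signed, but it still obeys a union bound, and its effect on a halfspace is controlled by the carré du champ of the noise. As a consequence, functions of $m$ halfspaces have sandwiching degree $\Theta(m^2/\varepsilon^2)$ on the hypercube, where the previous bound was exponential in $m$, and also in Gaussian space. In both cases they can be testably learned in time $n^{O(m^2/\varepsilon^2)}$.

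## 1 Introduction

Polynomial approximation underlies most efficient algorithms for agnostic learning (Kalai et al., 2008). The guarantees of these algorithms require an assumption on the input distribution, and a recent line of work asks for learners that certify as much of the assumption as they use. Examples include *testable learning* (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023) and testable learning under *distribution shift* (Chandrasekaran et al., 2024). The relevant parameter in these models is the *sandwiching degree*: the least $k$ for which a concept lies pointwise between two degree-$k$ polynomials with average gap $\varepsilon$. By duality (Bazzi, 2009), this is essentially the least $k$ for which matching all statistics of order $k$ fixes the mean of the concept to within $\varepsilon$, or *fools* it.

A central test case is the class of functions $F(h_1,\ldots,h_m)$, where the $h_j$ are halfspaces and $F$ is unrestricted. It contains every neural network whose first layer consists of $m$ threshold units. Klivans et al. (2004) learn this class on the hypercube with polynomials of degree $O(m^2/\varepsilon^2)$, but its sandwiching degree has remained open.

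The best bounds we know of are in Table 1. Already for one halfspace, the bound of Diakonikolas et al. (2010a) has extra logarithmic factors. The bound of Gopalan et al. (2010) is polynomial in the decision tree size of $F$, and hence exponential in $m$. Klivans et al. (2026) reach a polynomial dependence on $m$ for distributions that are anti-concentrated in every direction, which excludes the hypercube. Other work treats special choices of $F$, such as intersections (Diakonikolas et al., 2010b) and thresholds (Qin et al., 2026).

| Concept and distribution | Previous bound | This paper |
|---|---|---|
| One halfspace, hypercube | $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ | $\Theta(1/\varepsilon^2)$ |
| Any function of $m$ halfspaces, hypercube | $2^{O(m)}\,\tilde O(\varepsilon^{-2})$ | $\Theta(m^2/\varepsilon^2)$ |
| Any function of $m$ halfspaces, Gaussian | $\tilde O(m^5)$ for constant $\varepsilon$ | $\Theta(m^2/\varepsilon^2)$ |

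*Table 1: Worst-case sandwiching degree.*

We settle the question up to a universal constant. In probabilistic terms, suppose $X_1,\ldots,X_n$ are $k$-wise independent random vectors in $\mathbb{R}^m$. Then the sign pattern of $\sum_i X_i$ is within total variation distance $O(m/\sqrt k)$ of its law under full independence. No moment or regularity assumption is needed.

Our approach is related to the work of Balle et al. (2019) on privacy amplification. They study how post-processing by a Markov operator brings two distributions closer. Their analysis uses transport operators, which need no vector space structure, and an *intrinsic sensitivity* given by the carré du champ of a Markov semigroup. We use similar objects to compare a $k$-wise independent distribution $\nu$ and the product distribution $\mu$ that it imitates. We look for a post-processing that erases the difference between $\nu$ and $\mu$ and that a halfspace barely notices. The key point is that such an operator exists if we give up positivity.

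The argument has three steps. Section 3 shows that the union bound survives for signed couplings, which gives the linear dependence on $m$. Section 4 builds a signed coupling by truncating the spectrum of the resampling semigroup, and bounds its effect on sums through the carré du champ. Section 5 applies this bound across scales to handle any halfspace, and derives the consequences for learning.

Several ingredients are borrowed. Bounding a localization error by a double commutator is the idea behind the IMS formula (see Simon, 1983). Splitting a multiplication operator into raising, lowering and level-preserving parts is standard in quantum probability (Meyer, 1993). Gopalan et al. (2015) measure a character $e^{i\xi S}$ by the total variance of its factors, and Diakonikolas et al. (2010b) use band-limited smoothing for fooling. Our lower bound follows the moment-problem approach of Benjamini et al. (2012).

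Finally, a recent preprint (arXiv:2612.47788) obtains degree $\tilde O(d^2/\varepsilon^2)$ for one degree-$d$ polynomial threshold function in Gaussian space. Together with rational approximation of the sign (Beigel et al., 1995), it can be expected to give the last row of Table 1 up to logarithmic factors. We therefore regard the result for general product distributions, and the absence of such factors, as our main contributions.

## 2 Background

We write $[n]=\{1,\ldots,n\}$. The letters $C$ and $c$ denote positive universal constants whose values may change between occurrences.

**Probability.** Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a product distribution on $\mathbb{X}=\mathbb{X}_1\times\cdots\times\mathbb{X}_n$. A distribution $\nu$ is *$k$-wise independent* with respect to $\mu$ if the two have the same marginal on every set of at most $k$ coordinates. For complex-valued $v$ we write $\|v\|_\mu^2=\mathsf{E}_\mu|v|^2$, and likewise for $\nu$. Until Theorem 6 we assume that $\mathbb{X}$ is finite and $\mu$ has full support.

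**Markov Operators.** An operator $K$ with matrix $K(y,x)$ acts on functions by $(Kv)(y)=\sum_xK(y,x)v(x)$, and on measures by $(\nu K)(x)=\sum_y\nu(y)K(y,x)$. Let $E_i$ be the operator that averages coordinate $i$ under $\mu_i$, and let $N=\sum_i(I-E_i)$. The *resampling semigroup* $P_t=e^{-tN}$ refreshes each coordinate at unit rate. Its carré du champ is
$$\Gamma(v)(x)=\frac12\sum_{i=1}^n\mathsf{E}_{X_i\sim\mu_i}\big(v(x)-v(x_1,\ldots,X_i,\ldots,x_n)\big)^2 .$$

The operator $N$ is self-adjoint on $L^2(\mu)$ with spectrum in $\{0,\ldots,n\}$. We call its eigenspace $H_\ell$ *level* $\ell$. The space $V_\ell=H_0\oplus\cdots\oplus H_\ell$ is spanned by the functions of at most $\ell$ coordinates (O'Donnell, 2014, Chapter 8). Hence, if $\nu$ is $k$-wise independent and $2\ell\le k$,
$$\mathsf{E}_\nu v=\mathsf{E}_\mu v\quad\text{and}\quad\|v\|_\nu=\|v\|_\mu\qquad\text{for all }v\in V_\ell. \tag{1}$$

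**Halfspaces.** A function is *additive* if it has the form $S(x)=\sum_i f_i(x_i)$ with arbitrary real $f_i$. A *halfspace* is a function $h=\mathbb{I}[S>0]$ with $S$ additive. This includes the usual $\mathbb{I}[\langle w,x\rangle>\theta]$. A *function of $m$ halfspaces* is $f=F(h_1,\ldots,h_m)$ for some $F:\{0,1\}^m\to[0,1]$.

**Anti-concentration.** For an additive $S$ and $r>0$, define
$$\psi_S(r)=\sum_{i=1}^n\mathsf{E}\min\left\{1,\frac{(f_i(X_i)-f_i(X_i'))^2}{r^2}\right\},$$
where $X_i,X_i'\sim\mu_i$ are independent. The function $\psi_S$ is continuous, non-increasing and vanishes at infinity, while $r^2\psi_S(r)$ is non-decreasing. The Kolmogorov–Rogozin inequality, in the form due to Esseen (1968), states that
$$\mu(|S|\le r)\le \frac{C}{\sqrt{\psi_S(r)}}\qquad\text{for all }r>0. \tag{2}$$

## 3 Fooling From Signed Couplings

One way to compare the laws of $(h_1,\ldots,h_m)$ under $\nu$ and $\mu$ is to find a coupling under which each $h_j$ rarely changes. We begin by extending this argument to couplings with negative entries.

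**Definition 1.** A *signed coupling* of $\nu$ and $\mu$ is a function $\omega:\mathbb{X}\times\mathbb{X}\to\mathbb{R}$ with $\sum_x\omega(y,x)=\nu(y)$ and $\sum_y\omega(y,x)=\mu(x)$. We write
$$\omega[u,v]=\sum_{y,x}\omega(y,x)\,u(y)\,v(x).$$
The *crossing coefficient* $\mathsf{cr}_\omega(h)$ of $h:\mathbb{X}\to\{0,1\}$ is the supremum of $|\omega[u,v]|$ over all $u,v$ with $|u|,|v|\le1$ such that one of them is supported on $\{h=1\}$ and the other on $\{h=0\}$.

**Lemma 1.** *Let $\omega$ be a signed coupling of $\nu$ and $\mu$. For any $h_1,\ldots,h_m:\mathbb{X}\to\{0,1\}$ and $F:\{0,1\}^m\to[0,1]$, the function $f=F(h_1,\ldots,h_m)$ satisfies*
$$|\mathsf{E}_\nu f-\mathsf{E}_\mu f|\le4\sum_{j=1}^m\mathsf{cr}_\omega(h_j).$$

The total mass $\sum|\omega(y,x)|$ does not enter the bound, since the crossing coefficient only tests $\omega$ against product functions. The number of cells cut out by the $h_j$ does not enter either. The lemma does require a single $\omega$ to work for all the $h_j$.

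**Example 1 (Resampling).** If $\omega\ge0$, then $\mathsf{cr}_\omega(h)$ is at most the probability that $h$ changes, and Lemma 1 reduces to the usual union bound. Take $\nu=\mu$ and $\omega(y,x)=\mu(y)P_t(y,x)$. Every halfspace then has crossing coefficient $O(\sqrt t)$, by the noise sensitivity theorem of Peres (2004) and its extension to product spaces (Blais et al., 2010).

We would like to use this example with $t\approx1/k$ and a $k$-wise independent $\nu$. However, $\nu P_t$ can be very far from $\mu$. On the hypercube, $\nu$ may be supported on $n^{O(k)}$ points (Alon et al., 1986). For large $n$, any non-negative coupling of such a $\nu$ with $\mu$ must change almost half of the coordinates. The next section gets around this obstacle.

## 4 Truncated Diffusion Mechanisms

The distributions $\nu$ and $\mu$ differ only on levels above $k$. The operator $P_{1/k}$ damps these levels, and we replace it by one that removes them.

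**Definition 2.** Fix a smooth function $\chi:\mathbb{R}\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For an integer $D\ge1$, the *truncated diffusion operator* is $K_D=\chi(N/D)$.

**Assumption 1.** The distribution $\nu$ is $k$-wise independent with $k\ge8D$, and $\omega(y,x)=\nu(y)K_D(y,x)$.

**Lemma 2.** *Under Assumption 1 we have $\nu K_D=\mu$, and $\omega$ is a signed coupling of $\nu$ and $\mu$. Furthermore, $|\omega[u,v]|\le\|u\|_\nu\|v\|_\mu$ for all $u,v$.*

Thus post-processing by $K_D$ makes $\nu$ and $\mu$ identical. It remains to measure how far it moves an additive function $A=\sum_ig_i(x_i)$. When $\mathsf{E}g_i=0$ and $\sigma_i^2=\mathsf{E}g_i^2$, the intrinsic sensitivity of $A$ is
$$\Gamma(A)=\frac12\sum_i\big(g_i^2+\sigma_i^2\big),\qquad\text{with mean}\qquad\mathsf{E}_\mu\Gamma(A)=\sum_i\sigma_i^2 .$$
For small $t$, the mean squared displacement of $A$ under $P_t$ is about $2t\,\Gamma(A)$. The main result of this section says that $K_D$ behaves similarly with $t=1/D$, even when tested on small sets.

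**Theorem 3.** *Suppose Assumption 1 holds. Let $A=\sum_ig_i(x_i)$ with $\mathsf{E}g_i=0$ and $|g_i|\le2\pi$, and let $\sigma^2=\mathsf{E}_\mu\Gamma(A)$. For all complex $u,v$ with $|u|,|v|\le1$,*
$$\Big|\sum_{y,x}\omega(y,x)\big(A(y)-A(x)\big)^2u(y)v(x)\Big|\le\frac CD\Big(\sigma^2\|u\|_\nu\|v\|_\mu+\sigma\|u\|_\nu+\sigma\|v\|_\mu\Big).$$

The bound on the summands is harmless. We only need to control characters $e^{i\xi S}$, and these do not change when each summand of $\xi S$ is reduced modulo $2\pi$. The reduction replaces the variance by its truncated version $\psi_S$.

**Corollary 4.** *Suppose Assumption 1 holds. Let $S$ be any additive function, $r>0$ and $|u|,|v|\le1$. If $|S(y)-S(x)|\ge r$ whenever $u(y)v(x)\neq0$, then*
$$|\omega[u,v]|\le\frac CD\Big(\psi_S(r)\,\|u\|_\nu\|v\|_\mu+\sqrt{\psi_S(r)}\,\big(\|u\|_\nu+\|v\|_\mu\big)\Big).$$

**Example 2 (Equal and Geometric Weights).** Let $\mu$ be uniform on $\{\pm1\}^n$. For $S=\sum_ix_i$ and $r\ge2$ we have $\psi_S(r)=2n/r^2$. Corollary 4 then becomes effective at distance $\sqrt{n/D}$, which is the typical displacement of $S$ under $P_{1/D}$. For $S=\sum_i2^{-i}x_i$ we have $\psi_S(2^{-j})=\Theta(j)$ for $1\le j\le n$. The same statement covers both cases, so we never need to treat large and small weights separately.

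## 5 Functions of Halfspaces

The function $\psi_S$ governs both Corollary 4 and the anti-concentration bound (2). At a scale where $\psi_S(r)=4^\ell$, the two together give a contribution of order $2^\ell/D$ to the crossing coefficient. These contributions form a geometric series, which we stop at $4^\ell\approx D$.

**Theorem 5.** *Suppose Assumption 1 holds, and let $h=\mathbb{I}[S>0]$ be a halfspace with $\lim_{r\to0}\psi_S(r)>D$. Then $\mathsf{cr}_\omega(h)\le C/\sqrt D$.*

The condition on $\psi_S$ can always be met by adding dummy coordinates. Combining this with Lemma 1 gives our main result.

**Theorem 6.** *Let $\mu$ be any product distribution on a product of measurable spaces, and let $\nu$ be $k$-wise independent with respect to $\mu$, with $k\ge1$. Every function $f$ of $m$ halfspaces with measurable summands satisfies*
$$|\mathsf{E}_\nu f-\mathsf{E}_\mu f|\le\frac{Cm}{\sqrt k}.$$

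The rate cannot be improved, even for parallel halfspaces on the hypercube.

**Theorem 7.** *For all $m,k\ge1$ and all sufficiently large $n$, with $\mu$ uniform on $\{\pm1\}^n$, there are a $k$-wise independent $\nu$ and a Boolean function $f$ of $m$ halfspaces such that*
$$|\mathsf{E}_\nu f-\mathsf{E}_\mu f|\ge c\min\{1,m/\sqrt k\}.$$
*The same holds for $\mu=\mathcal{N}(0,1)$ and a distribution $\nu$ on $\mathbb{R}$ with the same first $k$ moments.*

### 5.1 Sandwiching Polynomials and Testable Learning

In this subsection $\mu$ is either uniform on $\{\pm1\}^n$ or the standard Gaussian on $\mathbb{R}^n$. Halfspaces have the usual form $\mathbb{I}[\langle w,x\rangle>\theta]$.

**Corollary 8.** *For every function $f$ of $m$ halfspaces and every $\varepsilon\in(0,1)$, there are polynomials $p_-,p_+$ of degree at most $Cm^2/\varepsilon^2$ such that $p_-\le f\le p_+$ pointwise and $\mathsf{E}_\mu[p_+-p_-]\le\varepsilon$. For $\varepsilon<c$ and sufficiently large $n$, some such $f$ requires degree $cm^2/\varepsilon^2$.*

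In the Gaussian case this implies that Theorem 6 holds for every $\nu$ that matches the moments of degree at most $k$, which is weaker than $k$-wise independence.

A *tester-learner* (Rubinfeld and Vasilyan, 2023) receives i.i.d. examples from an arbitrary distribution with labels in $\{0,1\}$. It either rejects or outputs a classifier, subject to two requirements:

1. If the inputs have law $\mu$, it rejects with probability at most $0.1$.
2. For every distribution, the probability that it outputs a classifier with error above $\mathrm{opt}+\varepsilon$ is at most $0.1$. Here $\mathrm{opt}$ is the infimum of the error over the concept class.

The reduction of Gollakota et al. (2023) now gives the following.

**Corollary 9.** *For $n\ge2$, the class of Boolean functions of $m$ halfspaces has a tester-learner with respect to $\mu$ whose time and sample complexity are $n^{O(m^2/\varepsilon^2)}$.*

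Up to a constant factor, this is the exponent that Klivans et al. (2004) obtain with noiseless labels and a trusted input distribution.

## 6 Conclusion

We have shown that the worst-case error of $k$-wise independence on functions of $m$ halfspaces is of order $\min\{1,m/\sqrt k\}$. The proof follows the outline of a noise sensitivity argument, with a signed operator in the role of the noise. Our sandwiching polynomials come from duality, and we control their gap only in $L^1$. It would be interesting to know whether the same dependence on $m$ is possible for a gap measured in $L^2$.

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. In *NeurIPS*, 2019.

L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 2009.

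R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 1995.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, and A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. In *NeurIPS*, 2024.

I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 2010a.

I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *FOCS*, 2010b.

C.-G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1968.

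A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *STOC*, 2023.

P. Gopalan, R. O'Donnell, Y. Wu, and D. Zuckerman. Fooling functions of halfspaces under product distributions. In *CCC*, 2010.

P. Gopalan, D. Kane, and R. Meka. Pseudorandomness via the discrete Fourier transform. In *FOCS*, 2015.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 2004.

A. Klivans, K. Stavropoulos, and A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178, 2026.

P.-A. Meyer. *Quantum Probability for Probabilists*. Springer, 1993.

*Near-optimal independence for fooling Gaussian PTFs*. Preprint, arXiv:2612.47788.

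R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

M. Qin, P. Yao, M. Zhao, and H. Zhou. Fooling thresholds of halfspaces. arXiv:2609.21329, 2026.

R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. In *STOC*, 2023.

B. Simon. Semiclassical analysis of low lying eigenvalues I. *Annales de l'Institut Henri Poincaré A*, 1983.

## A Proofs for Section 3 (Fooling From Signed Couplings)

*Proof of Lemma 1.* Write $h=(h_1,\ldots,h_m)$. By the marginal conditions,
$$\mathsf{E}_\nu f-\mathsf{E}_\mu f=\sum_{y,x}\omega(y,x)\big(f(y)-f(x)\big)\,\mathbb{I}[h(y)\ne h(x)].$$
For $T\subseteq[m]$ let $w_T=\prod_{t\in T}(-1)^{h_t}$. The average of $w_T(y)w_T(x)$ over $T\subseteq[j-1]$ is $1$ if $h(y)$ and $h(x)$ agree in their first $j-1$ entries, and $0$ otherwise. Splitting according to the first disagreement gives
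$$\mathbb{I}[h(y)\ne h(x)]=\sum_{j=1}^m\sum_{s\in\{0,1\}}\mathsf{E}_{T\subseteq[j-1]}\Big[w_T(y)\,\mathbb{I}[h_j(y)=s]\cdot w_T(x)\,\mathbb{I}[h_j(x)\ne s]\Big].$$
Fix $j,s,T$ and put $u=w_T\mathbb{I}[h_j=s]$ and $v=w_T\mathbb{I}[h_j\ne s]$. The corresponding term equals $\omega[fu,v]-\omega[u,fv]$, whose absolute value is at most $2\,\mathsf{cr}_\omega(h_j)$. Averaging over $T$ and summing over $s$ and $j$ gives the result. $\square$

## B Proofs for Section 4 (Truncated Diffusion Mechanisms)

*Proof of Lemma 2.* The operator $K_D$ is a self-adjoint contraction on $L^2(\mu)$. It fixes constants and has range in $V_{2D}$. From $K_D1=1$ we get the first marginal of $\omega$. By (1), $\mathsf{E}_\nu K_Dv=\mathsf{E}_\mu K_Dv=\mathsf{E}_\mu v$ for all $v$. This says $\nu K_D=\mu$ and gives the second marginal. Using (1) again,
$$|\omega[u,v]|=|\mathsf{E}_\nu[u\,K_Dv]|\le\|u\|_\nu\|K_Dv\|_\nu=\|u\|_\nu\|K_Dv\|_\mu\le\|u\|_\nu\|v\|_\mu.\qquad\square$$

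The proof of Theorem 3 needs two lemmas. We identify a function with the operator of multiplication by it, so $E_ig_i$ denotes the map $v\mapsto E_i(g_iv)$. Adjoints and operator norms refer to $L^2(\mu)$, and $[P,Q]=PQ-QP$. All our operators have real matrices, so $\mathsf{E}_\mu[w\,Pv]=\mathsf{E}_\mu[(P^*w)\,v]$ also for complex $v,w$.

Let $A=\sum_ig_i(x_i)$ with $\mathsf{E}g_i=0$, $\sigma_i^2=\mathsf{E}g_i^2$ and $\sigma^2=\sum_i\sigma_i^2$. Define
$$a=\sum_iE_ig_i,\qquad b=\sum_i(I-E_i)g_i(I-E_i),\qquad a_2=\sum_iE_i(g_i^2-\sigma_i^2).$$
Then $a^*=\sum_ig_iE_i$ and $a_2^*=\sum_i(g_i^2-\sigma_i^2)E_i$. Neither lemma requires a bound on $|g_i|$.

**Lemma 10.** *The following hold.*

1. *$A=a^*+a+b$. The operators $a^*$ and $a_2^*$ raise the level by one, $a$ and $a_2$ lower it by one, and $b$ preserves it.*
2. *$\|a^*v\|_\mu\le\sigma\sqrt{\ell+1}\,\|v\|_\mu$ for $v\in H_\ell$.*
3. *$\|[a,a^*]\|\le\sigma^2$ and $[b,a^*]=a_2^*$.*
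4. *$\|a_2v\|_\mu\le\sigma^2\|v\|_\mu+\|\Gamma(A)v\|_\mu$ for every $v$.*

*Proof.* We use the orthogonal Efron–Stein decomposition $v=\sum_{T\subseteq[n]}v_T$, where $v_T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,v$ belongs to $H_{|T|}$.

For the first claim, the identity follows from $E_ig_iE_i=0$. The function $g_iE_iv_T$ vanishes if $i\in T$. Otherwise it equals $g_iv_T$, which lies in the component indexed by $T\cup\{i\}$. Thus $a^*$ raises the level by one. The same argument applies to $a_2^*$, and the adjoints of these operators lower the level by one. Each summand of $b$ commutes with every $E_j$, so $b$ commutes with $N$.

For the second claim, let $v\in H_\ell$ and $|T|=\ell+1$. Then $(a^*v)_T=\sum_{i\in T}g_iv_{T\setminus\{i\}}$. By Cauchy–Schwarz and independence,
$$\|a^*v\|_\mu^2\le(\ell+1)\sum_{|T|=\ell+1}\sum_{i\in T}\sigma_i^2\|v_{T\setminus\{i\}}\|_\mu^2\le(\ell+1)\sigma^2\|v\|_\mu^2 .$$

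For the third claim, operators acting on different coordinates commute. Hence $[a,a^*]=\sum_i(\sigma_i^2E_i-g_iE_ig_i)$. The $i$th term is a difference of two positive semidefinite operators of norm at most $\sigma_i^2$, so it has norm at most $\sigma_i^2$. Next, $(I-E_i)g_iE_i=g_iE_i$ and $E_i(I-E_i)=0$, so
$$[b,a^*]=\sum_i(I-E_i)g_i^2E_i=a_2^*.$$

For the last claim, put $\gamma_i=g_i^2+\sigma_i^2$. Then $|g_i^2-\sigma_i^2|\le\gamma_i$, $\sum_i\gamma_i=2\Gamma(A)$ and $\sum_i\mathsf{E}\gamma_i=2\sigma^2$. Cauchy–Schwarz gives the pointwise bound $|a_2v|^2\le2\sigma^2\sum_iE_i(\gamma_i|v|^2)$. Taking expectations,
$$\|a_2v\|_\mu^2\le4\sigma^2\,\mathsf{E}_\mu\big[\Gamma(A)|v|^2\big]\le4\sigma^2\|v\|_\mu\|\Gamma(A)v\|_\mu\le\big(\sigma^2\|v\|_\mu+\|\Gamma(A)v\|_\mu\big)^2.\qquad\square$$

By the first claim, every function $\varphi$ on the integers satisfies
$$\varphi(N)a^*=a^*\varphi(N+1),\qquad\varphi(N)a=a\,\varphi(N-1). \tag{3}$$
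Define $\delta(\ell)=\chi((\ell+1)/D)-\chi(\ell/D)$. Since $\chi'$ and $\chi''$ are bounded,
$$|\delta(\ell)|\le\frac CD,\qquad|\delta(\ell+1)-\delta(\ell)|\le\frac C{D^2},\qquad\delta(\ell)=0\ \text{ for }\ell\ge2D. \tag{4}$$

**Lemma 11.** *For every integer $D\ge1$ we have $[A,K_D]=R^*-R$, where $R=a^*\delta(N)$. This commutator has range in $V_{2D}$ and norm at most $C\sigma/\sqrt D$.*

*Proof.* The operator $b$ commutes with $K_D$. By (3), $[a^*,K_D]=-a^*\delta(N)$ and $[a,K_D]=\delta(N)a$. This gives the identity, and the claim on the range follows from (4). The operator $R$ sends distinct levels to distinct levels, so Lemma 10(2) gives
$$\|R\|\le\sigma\max_{\ell\ge0}\sqrt{\ell+1}\,|\delta(\ell)|\le C\sigma/\sqrt D.\qquad\square$$

*Proof of Theorem 3.* The matrix of $[A,[A,K_D]]$ is $(A(y)-A(x))^2K_D(y,x)$. The sum in the statement therefore equals $\mathsf{E}_\nu\big[u\,[A,[A,K_D]]v\big]$.

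We first compute the double commutator. By Lemma 11 it equals $-[A,R]-[A,R]^*$. Using (3) and Lemma 10,
$$\begin{aligned}
[a^*,R]&=a^*a^*\big(\delta(N)-\delta(N+1)\big),\\
[a,R]&=[a,a^*]\,\delta(N)+a^*a\big(\delta(N)-\delta(N-1)\big),\\
[b,R]&=a_2^*\,\delta(N).
\end{aligned}$$
Let $M=[a^*,R]+[a,R]$. On $H_\ell$, both $a^*a^*$ and $a^*a$ have norm at most $\sigma^2(\ell+2)$. Each of the three terms of $M$ sends distinct levels to distinct levels. Thus (4) and Lemma 10(3) give $\|M\|\le C\sigma^2/D$. We have obtained
$$-[A,[A,K_D]]=(M+M^*)+\delta(N)a_2+a_2^*\delta(N). \tag{5}$$
By (4), every term on the right has range in $V_{2D+1}\subseteq V_{4D}$, where (1) applies. In particular, the first term satisfies
$$\big|\mathsf{E}_\nu[u\,(M+M^*)v]\big|\le\frac{C\sigma^2}D\|u\|_\nu\|v\|_\mu .$$

For the other two terms we use the concentration of $\Gamma=\Gamma(A)$. The function $\Gamma-\sigma^2=\frac12\sum_i(g_i^2-\sigma_i^2)$ is additive with centered summands. Its variance under $\mu$ is at most $\frac14\sum_i\mathsf{E}g_i^4\le\pi^2\sigma^2$, and by (1) it has the same second moment under $\nu$. Since $|u|,|v|\le1$,
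$$\|\Gamma v\|_\mu\le\sigma^2\|v\|_\mu+\pi\sigma,\qquad\|\Gamma u\|_\nu\le\sigma^2\|u\|_\nu+\pi\sigma. \tag{6}$$
Combining (1), (4), (6) and Lemma 10(4), the second term of (5) satisfies
$$\big|\mathsf{E}_\nu[u\,\delta(N)a_2v]\big|\le\frac CD\|u\|_\nu\big(2\sigma^2\|v\|_\mu+\pi\sigma\big).$$

For the third term we transport $u$ from $\nu$ to $\mu$. Let $w$ be the function defined by
$$\mathsf{E}_\mu[wz]=\mathsf{E}_\nu[u\,K_{2D}z]\qquad\text{for all }z.$$
The operator $K_{2D}$ is a contraction with range in $V_{4D}$, so (1) gives $\|w\|_\mu\le\|u\|_\nu$. Moreover, for all $z$,
$$\mathsf{E}_\mu[\Gamma w\,z]=\mathsf{E}_\nu[\Gamma u\,K_{2D}z]-\mathsf{E}_\nu\big[u\,[\Gamma,K_{2D}]z\big].$$
Lemma 11, applied to $\Gamma-\sigma^2$ and $2D$, shows that $[\Gamma,K_{2D}]$ has range in $V_{4D}$ and norm at most $C\sigma/\sqrt D$. Hence, by (1) and (6),
$$\|\Gamma w\|_\mu\le\|\Gamma u\|_\nu+\frac{C\sigma}{\sqrt D}\|u\|_\nu\le\sigma^2\|u\|_\nu+C\sigma .$$
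The function $a_2^*\delta(N)v$ lies in $V_{2D}$, where $K_{2D}$ is the identity. Therefore, using Lemma 10(4) once more,
$$\big|\mathsf{E}_\nu[u\,a_2^*\delta(N)v]\big|=\big|\mathsf{E}_\mu[(a_2w)\,\delta(N)v]\big|\le\frac CD\big(2\sigma^2\|u\|_\nu+C\sigma\big)\|v\|_\mu .$$
Adding the three bounds completes the proof. $\square$

*Proof of Corollary 4.* Let $Z$ have density proportional to $(\sin(t/4)/t)^4$. Then $\mathsf{E}Z^2<\infty$. The characteristic function of $Z$ is a multiple of the fourfold convolution of $\mathbb{I}_{[-1/4,1/4]}$, so it vanishes outside $(-1,1)$. With $\xi=Z/r$, the separation hypothesis gives
$$\omega[u,v]=\mathsf{E}_\xi\sum_{y,x}\omega(y,x)\Big(1-\cos\big(\xi(S(y)-S(x))\big)\Big)u(y)v(x). \tag{7}$$

Fix $\xi$ and write $S=\sum_if_i(x_i)$. By averaging, for each $i$ there is $z_i\in\mathbb{X}_i$ with
$$\mathsf{E}\min\{1,\xi^2(f_i(X_i)-f_i(z_i))^2\}\le\mathsf{E}\min\{1,\xi^2(f_i(X_i)-f_i(X_i'))^2\}.$$
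Let $\phi_i(x_i)\in(-\pi,\pi]$ be the residue of $\xi(f_i(x_i)-f_i(z_i))$ modulo $2\pi$. Put $g_i=\phi_i-\mathsf{E}\phi_i$ and $A=\sum_ig_i$. Then $|g_i|\le2\pi$, and
$$A(y)-A(x)\equiv\xi(S(y)-S(x))\pmod{2\pi}.$$
The residue of a number $t$ has square at most $\pi^2\min\{1,t^2\}$. Hence the variance $\sigma^2$ of $A$ satisfies
$$\sigma^2\le\sum_i\mathsf{E}\phi_i^2\le\pi^2\max\{1,Z^2\}\,\psi_S(r). \tag{8}$$

Now apply the identity
$$1-\cos t=\frac{t^2}2\int_{-1}^1(1-|s|)\,e^{\mathrm{i}st}\,ds$$
with $t=A(y)-A(x)$. For each $s$, the factors $e^{\mathrm{i}sA(y)}$ and $e^{-\mathrm{i}sA(x)}$ can be absorbed into $u$ and $v$ without changing their moduli. The inner sum in (7) is therefore bounded by the right-hand side of Theorem 3. Substituting (8) and averaging over $Z$ gives the result. $\square$

## C Proofs for Section 5 (Functions of Halfspaces)

*Proof of Theorem 5.* Let $L=\lfloor\log_4D\rfloor$, so that $\sqrt D/2<2^L\le\sqrt D$. For $0\le\ell\le L$ choose $r_\ell>0$ with $\psi_S(r_\ell)=4^\ell$, which is possible by continuity. Since $\psi_S$ is non-increasing and $r^2\psi_S(r)$ is non-decreasing, we have $r_{\ell+1}\le r_\ell/2$. Let $I_\ell=\{|S|\le r_\ell\}$ and $I_{-1}=\mathbb{X}$. By (2),
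$$\mu(I_\ell)\le C2^{-\ell}\qquad\text{for }-1\le\ell\le L. \tag{9}$$

We first show that $\nu$ satisfies the same bound:
$$\nu(I_\ell)\le C2^{-\ell}\qquad\text{for }-1\le\ell\le L. \tag{10}$$
This is trivial for $\ell\le0$. For $\ell\ge1$ let $t=\sqrt{\nu(I_\ell)}$. The first marginal condition gives
$$t^2=\omega[\mathbb{I}_{I_\ell},1]=\omega[\mathbb{I}_{I_\ell},\mathbb{I}_{I_{\ell-1}}]+\sum_{j=0}^{\ell-1}\omega[\mathbb{I}_{I_\ell},\mathbb{I}_{I_{j-1}\setminus I_j}].$$
The first term is at most $Ct\,2^{-\ell/2}$, by Lemma 2 and (9). In the $j$th summand, the values of $S$ on the two supports differ by at least $r_j-r_\ell\ge r_j/2\ge r_{j+1}$. Corollary 4 with $r=r_{j+1}$, together with (9), yields
$$t^2\le Ct\,2^{-\ell/2}+\frac CD\sum_{j=0}^{\ell-1}\big(2^{3j/2}\,t+2^j\,t+2^{j/2}\big)\le Ct\,2^{-\ell/2}+C2^{-\ell},$$
where the last step uses $D\ge4^\ell$. Solving this quadratic inequality gives $t\le C2^{-\ell/2}$, which is (10).

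Now let $u,v$ be as in Definition 1. Whenever $u(y)v(x)\ne0$, one of $S(y),S(x)$ is positive and the other is not. Hence $|S(y)-S(x)|=|S(y)|+|S(x)|$. With $u_\ell=u\,\mathbb{I}_{I_\ell}$ and $v_\ell=v\,\mathbb{I}_{I_\ell}$ we have the telescoping identity
$$\omega[u,v]=\omega[u_L,v_L]+\sum_{\ell=0}^L\Big(\omega[u_{\ell-1}-u_\ell,\,v_{\ell-1}]+\omega[u_\ell,\,v_{\ell-1}-v_\ell]\Big).$$
By Lemma 2, (9) and (10), the first term has absolute value at most $C2^{-L}$.

Consider either of the two terms with index $\ell$. One of its arguments is supported outside $I_\ell$, so the supports are separated by at least $r_\ell$. Both arguments are supported in $I_{\ell-1}$, so their norms are at most $C2^{-\ell/2}$. Corollary 4 bounds the term by $C(2^\ell+2^{\ell/2})/D$. Therefore
$$|\omega[u,v]|\le C2^{-L}+\frac{C2^L}D\le\frac C{\sqrt D}.\qquad\square$$

*Proof of Theorem 6.* By enlarging $C$ we may assume $k\ge8$. Let $D=\lfloor k/8\rfloor\ge k/16$, and write $h_j=\mathbb{I}[S_j>0]$ with $S_j=\sum_if_{ji}(x_i)$.

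We first reduce to finite spaces. For an integer $t$, round each $f_{ji}$ down to a multiple of $2^{-t}$ and clip it to $[-t,t]$. At every point, the resulting sums converge to $S_j$ as $t\to\infty$ and are eventually at most $S_j$. The resulting halfspaces thus converge pointwise to $h_j$. By dominated convergence, it suffices to treat summands with finitely many values.

Replacing $x_i$ by the vector $(f_{1i}(x_i),\ldots,f_{mi}(x_i))$ preserves $k$-wise independence and makes each $\mathbb{X}_i$ finite. Symbols of $\mu_i$-probability zero also have probability zero under $\nu$, and we discard them.

Next, append $2D+2$ fair bits $z_s\in\{0,1\}$, independent of each other and of $x$ under both distributions. This again preserves $k$-wise independence. Replace each $S_j$ by $S_j-\tau\sum_sz_s$. Since $\mathbb{X}$ is finite, a sufficiently small $\tau>0$ leaves every $h_j$ unchanged. Each new bit contributes $1/2$ to $\lim_{r\to0}\psi_{S_j}(r)$, so this limit now exceeds $D$.

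The coupling $\omega$ of Assumption 1 is the same for all $j$. Lemmas 1 and 2 and Theorem 5 give
$$|\mathsf{E}_\nu f-\mathsf{E}_\mu f|\le\frac{Cm}{\sqrt D}\le\frac{4Cm}{\sqrt k}.\qquad\square$$

The next lemma passes between Gaussian moment matching and bounded independence. Let $\gamma$ be the standard Gaussian on $\mathbb{R}^d$. For $x\in\{\pm1\}^{d\times t}$, let $Z_t(x)\in\mathbb{R}^d$ be the vector of row sums divided by $\sqrt t$.

**Lemma 12.** *Let $\rho$ be a finitely supported distribution on $\mathbb{R}^d$ that matches the moments of $\gamma$ up to degree $k$, and let $\tau\in(0,1)$. For all large $t$ there is a distribution $\nu_t$ on $\{\pm1\}^{d\times t}$, $k$-wise independent with respect to the uniform distribution, such that the law of $Z_t$ under $\nu_t$ converges weakly to $(1-\tau)\rho+\tau\gamma$.*

*Proof.* Let $\gamma_t$ be the law of $Z_t$ under the uniform distribution. It converges to $\gamma$ weakly and in all moments. Let $\rho_t$ be obtained by moving each atom of $\rho$ to a nearest point in the support of $\gamma_t$. Let $\mathcal{Q}$ be the space of polynomials of degree at most $k$, and fix a continuous, compactly supported $w\ge0$ that is not identically zero.

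On $\mathcal{Q}$, the bilinear forms $\int pqw\,d\gamma_t$ converge to a positive definite form. The linear functionals $p\mapsto\int p\,d\gamma_t-\int p\,d\rho_t$ converge to zero. Hence for large $t$ there are $q_t\in\mathcal{Q}$, tending to zero, such that
$$\int pq_tw\,d\gamma_t=\frac{1-\tau}\tau\left(\int p\,d\gamma_t-\int p\,d\rho_t\right)\qquad\text{for all }p\in\mathcal{Q}.$$
Put $\lambda_t=(1-\tau)\rho_t+\tau(1+q_tw)\gamma_t$. This measure agrees with $\gamma_t$ on $\mathcal{Q}$. Since $q_tw\to0$ uniformly, it is a probability distribution for large $t$ and has the required weak limit.

Define $\nu_t$ by drawing $z\sim\lambda_t$ and then a uniform point of $Z_t^{-1}(z)$. The average over $Z_t^{-1}(z)$ of a multilinear monomial of degree at most $k$ is a polynomial of degree at most $k$ in $z$, by symmetrization within each row. Such a monomial therefore has the same mean under $\nu_t$ as under the uniform distribution. This is equivalent to $k$-wise independence. $\square$

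*Proof of Theorem 7.* Let $\gamma=\mathcal{N}(0,1)$, and let $\rho$ be its Gauss quadrature rule with $s=k+1$ nodes. This is a probability distribution on the zeros of the Hermite polynomial $\mathrm{He}_s$, and it matches the moments of $\gamma$ up to degree $2k+1$. In particular, Chebyshev's inequality gives $\rho([-2,2])\ge3/4$.

The function $y(z)=\mathrm{He}_s(z)e^{-z^2/4}$ solves $y''+(s+\frac12-\frac{z^2}4)y=0$. By Sturm's comparison theorem, its zeros are at least $\pi/\sqrt{s+1/2}$ apart. So $[-2,2]$ contains at most $C\sqrt k$ nodes.

For $m\ge2$, it follows that some set of at most $\lfloor m/2\rfloor$ nodes has mass $\beta\ge c\min\{1,m/\sqrt k\}$. Surround these nodes by short half-open intervals whose endpoints are not nodes and whose union has Gaussian measure at most $\beta/2$. The indicator $f$ of the union is a function of $m$ halfspaces, and $\mathsf{E}_\rho f-\mathsf{E}_\gamma f\ge\beta/2$.

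For $m=1$, write the interval obtained for $m=2$ as a difference of two half-lines. One of them has at least half of the discrepancy. This proves the Gaussian statement.

For the hypercube, apply Lemma 12 with $d=1$, $t=n$ and $\tau=1/2$. The function $f\circ Z_n$ is a function of $m$ halfspaces, and $f$ is continuous almost everywhere under both $\rho$ and $\gamma$. Hence its discrepancy under $\nu_n$ converges to $\frac12|\mathsf{E}_\rho f-\mathsf{E}_\gamma f|$. $\square$

*Proof of Corollary 8.* We claim that
$$|\mathsf{E}_\rho f-\mathsf{E}_\mu f|\le Cm/\sqrt k \tag{11}$$
for every finitely supported $\rho$ on the domain that matches the moments of $\mu$ up to degree $k$. On the hypercube this is Theorem 6.

In the Gaussian case we may discard constant halfspaces. Raising the remaining thresholds by a small amount leaves $f$ unchanged on the atoms of $\rho$ and moves every boundary off these atoms. It changes $\mathsf{E}_\mu f$ arbitrarily little. Now apply Theorem 6 to $f\circ Z_t$ and the distribution $\nu_t$ of Lemma 12. Letting $t\to\infty$ and then $\tau\to0$ proves (11).

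Let $\Phi(x)$ be the vector of non-constant monomials of degree at most $k$, taken to be multilinear on the hypercube. Let $\mathcal{M}$ be the convex hull of its values. The point $y_0=\mathsf{E}_\mu\Phi$ lies in the interior of $\mathcal{M}$. Otherwise, a separating hyperplane would give a non-constant, non-negative polynomial with mean zero, which is impossible because $\mu$ has full support.

For $y\in\mathcal{M}$, let $U(y)$ be the supremum of $\mathsf{E}_\rho f$ over finitely supported $\rho$ with $\mathsf{E}_\rho\Phi=y$. The function $U$ is bounded and concave, so there is an affine function $\Lambda\ge U$ with $\Lambda(y_0)=U(y_0)$. Set $p_+=\Lambda\circ\Phi$. Then $p_+(x)\ge U(\Phi(x))\ge f(x)$ for all $x$, and (11) gives
$$\mathsf{E}_\mu p_+=U(y_0)\le\mathsf{E}_\mu f+Cm/\sqrt k.$$
The same argument for $1-f$ gives $p_-$. Taking $k=\lceil4C^2m^2/\varepsilon^2\rceil$ proves the upper bound.

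Conversely, sandwiching polynomials of degree at most $k$ and gap $\varepsilon$ force $|\mathsf{E}_\nu f-\mathsf{E}_\mu f|\le\varepsilon$ for every $\nu$ that matches moments up to degree $k$. The lower bound thus follows from Theorem 7. $\square$

*Proof of Corollary 9.* We include the argument of Gollakota et al. (2023) for completeness. As usual, we disregard numerical precision for Gaussian inputs.

Let $k=\lceil Cm^2/\varepsilon^2\rceil$ be as in Corollary 8. Let $\varphi_0=1,\varphi_1,\ldots,\varphi_{B-1}$ be an orthonormal basis in $L^2(\mu)$ of the polynomials of degree at most $k$, so that $B\le(n+1)^k$. Draw $s=\lceil CBe^{2k}/\varepsilon^2\rceil$ examples, and write $\hat{\mathsf{E}}$ for their empirical average. The algorithm proceeds as follows.

1. Reject if $\sum_{\alpha\ge1}(\hat{\mathsf{E}}\varphi_\alpha)^2>e^{-2k}$.
2. Otherwise, use linear programming to find a polynomial $q$ of degree at most $k$ that minimizes $\hat{\mathsf{E}}|q(x)-y|$.
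3. Output the classifier $\mathbb{I}[q>\theta]$ with the least empirical error over $\theta\in[0,1]$.

The running time is polynomial in $s=n^{O(m^2/\varepsilon^2)}$. If the inputs have law $\mu$, the statistic in the first step has mean $(B-1)/s$. By Markov's inequality, the algorithm then rejects with probability at most $0.1$.

Now consider an arbitrary distribution. Fix a concept $f$ with error at most $\mathrm{opt}+\varepsilon$, together with its sandwiching polynomials $p_\pm$. Hypercontractivity gives $\|p\|_\mu\le e^k\,\mathsf{E}_\mu|p|$ for every $p$ of degree at most $k$ (O'Donnell, 2014, Theorem 9.22; the Gaussian case follows by the central limit theorem). If the test passes, Cauchy–Schwarz therefore gives
$$|\hat{\mathsf{E}}p-\mathsf{E}_\mu p|\le e^{-k}\|p\|_\mu\le\mathsf{E}_\mu|p|.$$
Taking $p=p_+-p_-$ yields $\hat{\mathsf{E}}|p_+-f|\le2\varepsilon$, and hence $\hat{\mathsf{E}}|q-y|\le\hat{\mathsf{E}}|f-y|+2\varepsilon$.

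For a uniform $\theta\in[0,1]$, the expected empirical error of $\mathbb{I}[q>\theta]$ is at most $\hat{\mathsf{E}}|q-y|$. The same bound thus holds for the output. Thresholds of degree-$k$ polynomials have VC dimension at most $B$. With probability at least $0.9$, the empirical and true errors of all these classifiers, and of $f$, differ by at most $\varepsilon$. On this event any output has error at most $\mathrm{opt}+5\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$
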